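\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Easy to Recognize, Hard to Correct:\\ Samplable Additive Errors with and without Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yasunaga gave an oracle relative to which some flat, samplable error distribution with a membership test has no efficient zero-error code of low rate.
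We remove the oracle under computational assumptions.
Assume the decision linear assumption, perfectly correct leveled fully homomorphic encryption, and $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.
For every $\epsilon\in(0,1)$, we obtain a flat distribution over $\bin^n$ of entropy $\lceil n^\epsilon\rceil$ whose exact sampler and exact membership test run in polynomial time with $O(n^\epsilon)$ bits of advice.
On an infinite set of lengths, every polynomial-size decoder recovers a random message of at least $n^\epsilon$ bits with only negligible probability, even if the encoder is computationally unbounded.
Variants of the assumptions give all large lengths, polylogarithmic entropy and message length, or, against efficient encoders, a sampler and a test without advice.

We also strengthen the oracle theorem unconditionally.
For some injective $f:\bin^m\to\bin^n$, every decoder of size $s\ge n$ for $k$-bit messages, with oracles for both $f$ and $f^{-1}$, corrects the errors $f(U_m)$ with probability $O(s2^{-k}+ns^2(\log s)2^{-m})$.
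Hence, relative to an oracle, even errors that can be compressed optimally need not be efficiently correctable.
\end{abstract}

\section{Introduction}

A channel can be weak because it changes few symbols, or because it has little computational power.
Classical coding theory relies on the first weakness, and the computationally bounded channels of Lipton~\cite{Lip94} have both.
Yasunaga~\cite{Yas15} studied what remains when the first is dropped.
A \emph{samplable additive channel} adds to the codeword an efficiently generated vector of bounded entropy and arbitrary weight.

Such a channel can defeat all efficient codes by adding a pseudorandom vector.
To exclude this, one can require a \emph{membership test}, that is, an efficient algorithm that recognizes the possible error vectors.
The receiver can then check any guess of the transmitted codeword.
The main theorem of~\cite{Yas15} says that this ability does not suffice for decoding.
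There, however, both the sampler and the test are supplied by an oracle, and only codes that never fail are ruled out.
This leaves the following question.
\begin{quote}
\emph{Without oracles, can errors be easy to sample and easy to recognize, and yet hard to correct with any noticeable probability?}
\end{quote}
We answer it affirmatively under cryptographic and complexity assumptions.
We also prove an unconditional oracle theorem in which, for polynomial-size decoders, the conditions on the entropy and the message length cannot be relaxed.

\subsection{The Setting}

A code is a pair of maps $\Enc:\bin^k\to\bin^n$ and $\Dec:\bin^n\to\bin^k$, and its rate is $k/n$.
The errors have the form $Z=f(U_m)$, where $f:\bin^m\to\bin^n$ is injective and $U_m$ is uniform on $\bin^m$.
Thus $Z$ is \emph{flat}, meaning uniform on its support, and has entropy $m$.
We measure a code by the probability that $\Dec(\Enc(x)+z)=x$ for a uniform message $x$ and $z\sim Z$, where addition is bitwise modulo $2$.
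The code is chosen after $Z$ and may depend on it in any way.
In particular, $Z$ has no secret key.

\subsection{Main Results}

Theorem~1 of~\cite{Yas15} states that if
\begin{equation}\label{eq:old}
3\log s+\log n+O(1)<m<n-k-2\log s-O(1),
\end{equation}
then for some $f$, no code of circuit size $s$ with oracles for $f$ and for membership in its image corrects $f(U_m)$ with probability $1$.
(A lower bound on $k$ must be added to this statement; see Section~\ref{sec:positive}.)
We improve it in two directions.

\paragraph{Errors with membership test.}
Assume the decision linear assumption (DLIN), perfectly correct leveled fully homomorphic encryption (FHE), and $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.
For any constant $\epsilon\in(0,1)$ and any entropy $m\ge n^\epsilon$, we replace the oracle by polynomial-time algorithms with $O(n^\epsilon)$ bits of public advice.
On an infinite set of lengths, every polynomial-size decoder with $k\ge n^\epsilon$ succeeds with negligible probability, whatever the encoder is.
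For $m=\lceil n^\epsilon\rceil$, unbounded decoders achieve rate $1-o(1)$ on the same channel~\cite[Proposition~3]{Yas15}.

If the assumption on $\mathsf{coNP}$ holds at all large lengths, so does the conclusion.
Under subexponential versions of the three assumptions, $n^\epsilon$ can be replaced by $(\log n)^{O(1)}$.
Theorem~\ref{thm:uniform} removes the advice, for efficient encoders and infinitely many lengths, assuming quasi-polynomial security, derandomization, and the absence of optimal proof systems.

\paragraph{Errors with an inversion oracle.}
With no assumptions, we replace~\eqref{eq:old} by
\[
m\ge 2\log s+\log\log s+\log n+\log(1/\eta)+O(1),\qquad k\ge \log s+\log(1/\eta)+O(1),
\]
and conclude that decoders of size $s\ge n$ succeed with probability at most $\eta$.
The rate has no upper bound and the encoder is arbitrary.
The decoder may even query $f^{-1}$, which compresses each error to exactly $m$ bits.

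\medskip
Table~\ref{tb:result} compares the results.

\begin{table}[ht]
\centering\small
\caption{Hardness of flat errors with membership test for polynomial-size decoders. The assumptions (A1)--(A3) are stated in Section~\ref{sec:pre}. The last two rows hold on infinitely many lengths, and on all large lengths if (A3) does.}\label{tb:result}
\smallskip
\begin{tabular}{llllll}
\hline\hline
Entropy $m$ & Message length $k$ & Encoder & Success & Assumptions & Reference\\ \hline
$\omega(\log n)$ & $<n-m-\omega(\log n)$ & efficient & $<1$ & oracle & \cite{Yas15}\\
$\omega(\log n)$ & $\omega(\log n)$ & any & negligible & oracle, with $f^{-1}$ & Cor.~\ref{cor:oracle}\\
$\ge n^\epsilon$ & $\ge n^\epsilon$ & any & negligible & (A1)--(A3) & Cor.~\ref{cor:plain}\\
$\ge(\log n)^{O(1)}$ & $\ge(\log n)^{O(1)}$ & any & negligible & subexp.\ (A1)--(A3) & Cor.~\ref{cor:plain}\\
\hline\hline
\end{tabular}
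\end{table}

\subsection{Related Work}

The closest earlier result is that of~\cite{Yas15}, and we know of no later improvement of it.
The codes of~\cite{Lip94,GS16} for computationally bounded channels require a bound on the number of errors.
In data compression, Wee~\cite{Wee04} constructed incompressible samplable sources with membership test relative to an oracle.
Hsiao, Lu, and Reyzin~\cite{HLR07} used non-interactive zero knowledge to separate pseudoentropy from incompressibility given a shared random string.
We cannot use a trusted string of that kind, because a code may depend on any trapdoor the string has.

Our construction draws on several known ideas.
Proving a statement of the form ``the claim holds or a trapdoor exists'' is due to Feige, Lapidot, and Shamir~\cite{FLS99}.
Kuykendall and Zhandry~\cite{KZ20} and Ilango~\cite{Ila25} let the second alternative be false but hard to refute, so that an attack would be a refutation.
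Our use of the absence of optimal proof systems also follows~\cite{Ila25}.
Shortening proofs by FHE is the method of Gentry et al.~\cite{GGIPSS15}.
The proof system is that of Groth, Ostrovsky, and Sahai~\cite{GOS12}, run with a uniformly random key.
We show that these tools can be arranged so that the accepted strings are exactly the image of an injective sampler, and that a decoder alone, with no efficient encoder, yields a refutation.

The oracle proof in~\cite{Yas15} uses the reconstruction method of~\cite{GGKT05,Wee04}.
Ours uses an exponential moment bound on a random part of the oracle.
Selecting such a part so that different runs do not interfere is an idea from lower bounds for function inversion~\cite{DTT10}.

\subsection{Organization}

Section~\ref{sec:pre} contains the definitions and assumptions.
Section~\ref{sec:membership} proves the results without oracles, and Section~\ref{sec:oracle} proves the oracle bound.
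Section~\ref{sec:positive} gives two simple codes that show limits on such results and on their proofs.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$.
The support of $Z$ is $\Supp(Z)$.
A distribution has \emph{min-entropy} at least $t$ if no point has probability more than $2^{-t}$.

\begin{definition}
For $\Dec:\bin^n\to\bin^k$ and a distribution $Z$ over $\bin^n$, let
\[
\suc(\Dec,Z)=2^{-k}\sum_{x\in\bin^k}\ \max_{c\in\bin^n}\ \Pr_{z\sim Z}[\Dec(c+z)=x].
\]
\end{definition}

This is the success probability of $\Dec$ with the best possible encoder.
Upper bounds on it also apply to randomized codes, since their coins can be fixed.

\begin{lemma}\label{lem:entropy}
If $Z$ has min-entropy at least $n-t$, then $\suc(\Dec,Z)\le 2^{t-k}$ for every $\Dec$.
\end{lemma}
\begin{proof}
We have $\Pr[\Dec(c+z)=x]\le 2^{t-n}|\Dec^{-1}(x)|$, and the sets $\Dec^{-1}(x)$ partition $\bin^n$.
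\end{proof}

Let $\lambda$ be a security parameter, and let $T=T(\lambda)$ satisfy $\lambda\le T\le 2^{o(\lambda)}$ for large $\lambda$.
Two families of distributions are \emph{$T$-indistinguishable} if, for every constant $a$ and all large $\lambda$, circuits of size $T^a$ distinguish them with advantage at most $T^{-a}$.
The choice $T=\lambda$ is ordinary polynomial security.
The choice $T=2^{\lambda^\delta}$, with $\delta\in(0,1)$, is subexponential security.

\paragraph{(A1) DLIN~\cite{BBS04}.}
For each $\lambda$, we have fixed groups $\mathbb{G},\mathbb{G}'$ of prime order $p\ge5$, a generator $g$ of $\mathbb{G}$, and a nondegenerate bilinear map $\mathbb{G}\times\mathbb{G}\to\mathbb{G}'$.
Their description has length $\poly(\lambda)$.
Elements have unique encodings of length $\poly(\lambda)$ that can be recognized efficiently, and the operations are efficient.
Write $[v]=g^v$, coordinatewise for vectors.
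For uniform $\alpha_1,\alpha_2\in\F_p^*$, put
\begin{equation}\label{eq:basis}
v_1=(\alpha_1,0,1),\quad v_2=(0,\alpha_2,1),\quad v_3=(0,0,1),\quad W=\mathrm{span}(v_1,v_2).
\end{equation}
The assumption is that $([v_1],[v_2],[v])$ with $v$ uniform in $W$ is $T$-indistinguishable from the same tuple with $v$ uniform in $\F_p^3$.

\paragraph{(A2) Perfectly correct leveled FHE.}
There are polynomial-time algorithms $(\Gen,\mathsf{E},\Eval,\mathsf{D})$, the last two deterministic, with the following properties.
For every output $(pk,sk)$ of $\Gen(1^\lambda,1^d)$, every output $ct$ of $\mathsf{E}(pk,\rho)$, and every one-output circuit $C$ of depth at most $d$,
\[
\mathsf{D}(sk,\Eval(pk,C,ct))=C(\rho).
\]
The output of $\Eval$ has a fixed length $\poly(\lambda,d)$, which we enforce on malformed inputs too.
For polynomially bounded $d$ and $|\rho|$, the pairs $(pk,\mathsf{E}(pk,\rho))$ and $(pk,\mathsf{E}(pk,0^{|\rho|}))$ are $T$-indistinguishable.

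\paragraph{(A3) Hardness of refutation.}
There is an infinite set $\Lambda\subseteq\N$ such that, for every constant $a$ and all large $\lambda\in\Lambda$, no nondeterministic circuit of size $T^a$ accepts exactly the unsatisfiable formulas among the Boolean formulas of length at most $\lambda$.

\medskip
Schemes as in (A2) are obtained from the learning with errors assumption by using bounded noise~\cite{GSW13}.
For $T=\lambda$, (A3) follows from $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$: take $\Lambda=\{\lambda_1<\lambda_2<\cdots\}$, where size $\lambda_a^a$ does not suffice at length $\lambda_a$.
It therefore holds unless the polynomial hierarchy collapses~\cite{Yap83}.

We need two standard consequences of the assumptions.
First, under (A2), the map from the coins of $\Gen$ to $pk$ is one-way.
The polynomial reductions of~\cite{HILL99,GGM86} then give a pseudorandom function $F_\rho:\bin^\lambda\to\bin$ with keys of length $\poly(\lambda)$.
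Let $G_\nu(\rho)$ be the string of its first $\nu$ values.
For uniform $\rho$ and $\nu\le T^{O(1)}$, this string is $T$-indistinguishable from $U_\nu$.

Second, for a bit string $\mu$ of length $\poly(\lambda)$, choose $v_1,v_2$ as in~\eqref{eq:basis} and uniform $r_{j1},r_{j2}\in\F_p$, and let
\[
\Com(\mu)=\bigl([v_1],[v_2],([\mu_jv_3+r_{j1}v_1+r_{j2}v_2])_j\bigr).
\]
Since $v_1,v_2,v_3$ form a basis, this commitment determines both $\mu$ and the coins.
Under (A1), commitments to any two strings of equal length are $T$-indistinguishable, because the entries indexed by $j$ can be replaced by uniform ones, one at a time.

\section{Errors with Membership Test}\label{sec:membership}

We begin with the idea.
To each formula $\varphi$ we attach an error distribution.
An error contains a long pseudorandom string $u$, together with a short proof that either $u$ was produced from a short seed or $\varphi$ is satisfiable.

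If $\varphi$ is unsatisfiable, checking the proof is a membership test.
If $\varphi$ is satisfiable, the distribution is indistinguishable from one of almost full entropy, so no efficient decoder works.
A working decoder is therefore a certificate that $\varphi$ is unsatisfiable.
By (A3), some unsatisfiable formula has no short certificate, and its distribution has both of the properties we want.

Soundness of the proof is not enough for an exact membership test.
The test must also reject valid proofs that the sampler never outputs, and flatness requires all outputs to be equally likely.
We first give a proof system that meets these requirements.

\subsection{Sampling All Accepted Proofs}

A \emph{system} $L$ is a list of affine forms $L_i(b)=L_{i0}+\sum_jL_{ij}b_j$ over $\F_p$ that includes the form $b_j$ for each variable $b_j$.
A \emph{solution} is a vector $b$ with $L_i(b)\in\bin$ for all $i$.

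View the vectors of $\F_p^3$ as linear forms in three indeterminates, so that the product of two vectors is a quadratic form.
For $\gamma,\gamma'\in\F_p^3$, consider the equation
\begin{equation}\label{eq:or}
\gamma\gamma'=v_1\xi_1+v_2\xi_2
\end{equation}
in the unknown vectors $\xi_1,\xi_2$.
Given all six vectors in the exponent, one can check it coefficient by coefficient with the bilinear map.

Take $v_1,v_2,v_3$ as the indeterminates.
Setting $v_1=v_2=0$ shows that~\eqref{eq:or} is solvable only if $\gamma\in W$ or $\gamma'\in W$.
If $\gamma=r_1v_1+r_2v_2$, its solutions are exactly the $p$ distinct pairs
\begin{equation}\label{eq:line}
(\xi_1,\xi_2)=(r_1\gamma'+tv_2,\ r_2\gamma'-tv_1),\qquad t\in\F_p,
\end{equation}
since $v_1\xi_1+v_2\xi_2=0$ forces $(\xi_1,\xi_2)=(tv_2,-tv_1)$ for some $t$.
The case $\gamma'\in W$ is symmetric.

\medskip
\noindent\textsc{Prove}$(L,b)$, for a solution $b$ of $L$:
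\begin{enumerate}
\item Choose $v_1,v_2$ as in~\eqref{eq:basis} and a uniform $\kappa_0\in\F_p^3$. Output $[v_1],[v_2],[\kappa_0]$, and put $\kappa_1=\kappa_0+v_3$.
\item For $\beta=0,1$, produce the $\beta$-th \emph{half} of the proof with fresh coins, as follows.
\begin{enumerate}
\item For each $j$, choose uniform $r_{j1},r_{j2}\in\F_p$ and output $[\gamma_j]$, where $\gamma_j=b_j\kappa_\beta+r_{j1}v_1+r_{j2}v_2$.
\item For each $i$, let $\delta_i=L_{i0}\kappa_\beta+\sum_jL_{ij}\gamma_j$.
The vector $\delta_i-L_i(b)\kappa_\beta$ lies in $W$, and its coefficients are known.
Use~\eqref{eq:line} with a uniform $t$ to output $[\xi_{i1}],[\xi_{i2}]$ such that
\begin{equation}\label{eq:verify}
\delta_i(\delta_i-\kappa_\beta)=v_1\xi_{i1}+v_2\xi_{i2}.
\end{equation}
\end{enumerate}
\end{enumerate}
The verifier checks that all encodings are valid, that $v_1,v_2$ have the form~\eqref{eq:basis} with $\alpha_1,\alpha_2\ne0$, and that~\eqref{eq:verify} holds for all $i$ in both halves.
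Every output of \textsc{Prove} is accepted.
Note that Step~2 needs $v_1,v_2,\kappa_\beta$ only in the exponent.

\begin{lemma}\label{lem:proof}
\begin{enumerate}
\item If some proof for $L$ is accepted, then $L$ has a solution.
\item If $L$ has exactly one solution $b$, then \textsc{Prove}$(L,b)$ is a bijection from its coins to the accepted proofs.
\item Under (A1), for systems of size $\poly(\lambda)$ and any two solutions $b,b'$, the outputs of \textsc{Prove}$(L,b)$ and \textsc{Prove}$(L,b')$ are $T$-indistinguishable.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an accepted proof.
It determines $\alpha_1,\alpha_2,\kappa_0$ and all the other vectors.
In a half with $\kappa_\beta\notin W$, there are unique $b_j\in\F_p$ with $\gamma_j\in b_j\kappa_\beta+W$.
Then $\delta_i\in L_i(b)\kappa_\beta+W$, so~\eqref{eq:verify} forces $L_i(b)\in\bin$.
Such a half exists because $\kappa_1-\kappa_0=v_3\notin W$.
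This proves the first claim.

Now let $b$ be the only solution.
In a half with $\kappa_\beta\notin W$, we have just seen that $\gamma_j-b_j\kappa_\beta\in W$.
In a half with $\kappa_\beta\in W$, equation~\eqref{eq:verify} for the form $b_j$ gives $\gamma_j\in W$, so again $\gamma_j-b_j\kappa_\beta\in W$.
In both cases exactly one pair $(r_{j1},r_{j2})$ produces $\gamma_j$.
By~\eqref{eq:line}, exactly one $t$ then produces each pair $(\xi_{i1},\xi_{i2})$.
This proves the second claim.

For the third, suppose that $\kappa_\beta\in W$.
Then the $\gamma_j$ of the $\beta$-th half are independent and uniform in $W$.
Given them, the pairs $(\xi_{i1},\xi_{i2})$ are independent uniform solutions of~\eqref{eq:verify}.
Hence the distribution of this half does not depend on the solution used.
By (A1), we may make $\kappa_0$ uniform in $W$, change $b$ to $b'$ in half $0$, and make $\kappa_0$ uniform in $\F_p^3$ again.
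Now $\kappa_1$ is uniform in $\F_p^3$, and we do the same for half $1$.
\end{proof}

\subsection{The Error Distribution}

Fix $\lambda$ and a formula $\varphi$ of length at most $\lambda$.
For $u\in\bin^\nu$ with $1\le\nu\le2^\lambda$, let $C_u$ be the circuit that, on input $\rho$, computes the bits of $G_\nu(\rho)$ in parallel and outputs $1$ if and only if $G_\nu(\rho)=u$.
It has size $\nu\cdot\poly(\lambda)$.
Its depth is at most a fixed polynomial $d(\lambda)$, independent of $\nu$.

A \emph{seed} $\omega$ consists of a bit string $\mu=(\rho,r,r')$ and coins for $\Com(\mu)$.
Here $\rho$ is a key for $F$, and $r,r'$ are coins for $\Gen$ and $\mathsf{E}$.
Each seed has one fixed-length binary encoding.
Define
\[
(pk,sk)=\Gen(1^\lambda,1^d;r),\qquad ct=\mathsf{E}(pk,\rho;r'),\qquad \sigma(\omega)=(pk,ct,\Com(\mu)).
\]
The commitment makes the map $\omega\mapsto\sigma(\omega)$ injective.

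Consider the relation with public input $(\varphi,\sigma,\tau)$ and witness $(\omega,\chi)$, where $\chi\in\bin^\lambda$, that holds when at least one of the following is true:
\begin{enumerate}
\item[(a)] $\omega$ encodes a seed, $\sigma(\omega)=\sigma$, its secret key satisfies $\mathsf{D}(sk,\tau)=1$, and $\chi=0^\lambda$;
\item[(b)] $\chi$ satisfies $\varphi$.
\end{enumerate}
Fix a NAND circuit of size $\poly(\lambda)$ for this relation.
We turn it into a system $L(\varphi,\sigma,\tau)$ with one variable for each input and each gate.
The forms are:
\begin{itemize}
\item $b_j$, for every variable;
\item $b_i+b_j+2b_l-2$, for every gate $b_l=\mathrm{NAND}(b_i,b_j)$;
\item $b_j-1$, for the output gate and for every public input bit equal to $1$;
\item $b_j+1$, for every public input bit equal to $0$.
\end{itemize}
Since $p\ge5$, the solutions are exactly the accepting computations on the given public input.
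They therefore correspond bijectively to the witnesses.
\emph{If $\varphi$ is unsatisfiable, there is at most one solution}, because $\sigma$ determines $\omega$.

The numbers of variables and forms depend only on $\lambda$.
Hence so does the number $Q$ of pairs $(\omega,\zeta)$, where $\omega$ is a seed and $\zeta$ is a choice of coins for \textsc{Prove}.
These pairs form a product of copies of $\bin$, $\F_p$, and $\F_p^*$, which we identify with $\{0,\dots,Q-1\}$ by mixed-radix notation.
Let $h=h(\lambda)$ be an integer polynomial that bounds both $\log Q$ and the total length of $\sigma$ and a proof $\pi$.
We pad $(\sigma,\pi)$ with zeros to $h$ bits.
Let $\ell=\ell(\lambda)\ge2h+1+\lambda$ be a polynomial that also bounds the total length of $\varphi$ and the group description.

For $\ell\le m\le n\le2^\lambda$, we define $f_\varphi:\bin^m\to\bin^n$.
If $m\ge n-h-1$, let $f_\varphi(y)=(y,0^{n-m})$.
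Otherwise, put $\nu=n-m-h-1$ and $J=\lfloor2^m/Q\rfloor$, read $y$ as an integer, and proceed as follows.

\medskip
\noindent\textsc{Compute}-$f_\varphi(y)$:
\begin{enumerate}
\item If $y\ge JQ$, output $(1,y,0^{h+\nu})$ and stop.
\item Write $y=jQ+y'$ with $0\le y'<Q$, and read $y'$ as a pair $(\omega,\zeta)$.
\item Compute $\sigma=\sigma(\omega)$, $u=G_\nu(\rho)$, and $\tau=\Eval(pk,C_u,ct)$.
\item Obtain $\pi$ by running \textsc{Prove} with coins $\zeta$ on $L(\varphi,\sigma,\tau)$ and the solution given by the witness $(\omega,0^\lambda)$.
\item Output $(0,j,\sigma,\pi,u)$, where $j$ is written with $m$ bits.
\end{enumerate}
The witness in Step~4 is valid by perfect correctness.
Thus $f_\varphi$ is defined, and computable in time $\poly(n)$, whether or not $\varphi$ is satisfiable.
Write $Z_\varphi=f_\varphi(U_m)$.

First, we treat unsatisfiable formulas.

\begin{lemma}\label{lem:unsat}
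If $\varphi$ is unsatisfiable, then $f_\varphi$ is injective.
Given $\varphi$, the parameters, and the group description, membership in its image can be decided in deterministic time $\poly(n)$.
\end{lemma}
\begin{proof}
The case $m\ge n-h-1$ is immediate, and so is the treatment of strings that begin with $1$.
On input $(0,j,\sigma,\pi,u)$, the test checks the padding and that $j<J$.
It reads $pk$ and $ct$ from $\sigma$, computes $\tau=\Eval(pk,C_u,ct)$, and verifies $\pi$ for $L(\varphi,\sigma,\tau)$.
Every output of Step~5 passes.

Conversely, suppose that a string passes.
By Lemma~\ref{lem:proof}(1), there is a witness, and it must satisfy~(a).
So $\sigma=\sigma(\omega)$ for a unique seed $\omega$.
Perfect correctness gives $C_u(\rho)=\mathsf{D}(sk,\tau)=1$, that is, $u=G_\nu(\rho)$.
The system has exactly one solution, so by Lemma~\ref{lem:proof}(2) exactly one $\zeta$ produces $\pi$.
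Hence the string has exactly one preimage.
\end{proof}

Next, we treat satisfiable formulas.

\begin{lemma}\label{lem:sat}
Assume (A1) and (A2).
For every constant $a$ and all large $\lambda$, the following holds.
If $\varphi$ is satisfiable, $\ell\le m,k\le n\le T^a$, and $\Dec:\bin^n\to\bin^k$ has size at most $T^a$, then $\suc(\Dec,Z_\varphi)\le T^{-a}$.
\end{lemma}
\begin{proof}
It suffices to consider an arbitrary sequence of choices of $(\varphi,n,m,k,\Dec)$, one for each $\lambda$.
We show that $Z_\varphi$ is $T$-indistinguishable from a distribution $Z^*$ of min-entropy at least $n-2h-1$.
If $m\ge n-h-1$, take $Z^*=Z_\varphi$.
Otherwise, fix a satisfying assignment $\chi$, and change the sampler in five steps.
\begin{enumerate}
\item Condition on $y<JQ$.
This changes the distribution by at most $Q/2^m\le2^{-\lambda}$ in statistical distance.
Now $j$, $\omega$, and $\zeta$ are uniform and independent.
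\item Compute $\pi$ from the witness $(0\cdots0,\chi)$.
The change is indistinguishable by Lemma~\ref{lem:proof}(3), applied for each fixed $(j,\omega)$.
From now on, $\pi$ is computed from $\sigma$, $u$, $\chi$, and $\zeta$ alone, and this computation is defined for arbitrary $\sigma$ and $u$.
\item Replace $\Com(\mu)$ by a commitment to zeros.
The coins of the commitment occur nowhere else, so the change is indistinguishable by (A1).
\item Replace $ct$ by an encryption of zeros.
The coins $r,r'$ now occur only in generating $(pk,ct)$, so the change is indistinguishable by (A2).
\item Replace $u$ by a uniform string.
The key $\rho$ now occurs only in $u=G_\nu(\rho)$, so the change is indistinguishable by pseudorandomness.
\end{enumerate}
Each reduction has $\chi$ hard-wired and adds $\poly(n)=T^{O(1)}$ gates to the distinguisher.
In the final distribution $Z^*$, the fields $j$ and $u$ are uniform and independent.
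Since $J\ge2^{m-h}$, its min-entropy is at least $m-h+\nu=n-2h-1$.

For every $x$ and $c$, a circuit of size $T^{O(1)}$ with input $z$ tests whether $\Dec(c+z)=x$.
For large $\lambda$, all these circuits distinguish $Z_\varphi$ from $Z^*$ with advantage at most $T^{-a}/2$.
By Lemma~\ref{lem:entropy},
\[
\suc(\Dec,Z_\varphi)\le\suc(\Dec,Z^*)+T^{-a}/2\le2^{2h+1-k}+T^{-a}/2\le2^{-\lambda}+T^{-a}/2\le T^{-a}.\qedhere
\]
\end{proof}

\subsection{Choosing the Formula}

For an integer $a\ge1$, call $\varphi$ \emph{$a$-easy} if there are $n,m,k$ with $\ell\le m,k\le n\le\min\{T^a,2^\lambda\}$ and a decoder $\Dec:\bin^n\to\bin^k$ of size at most $T^a$ such that $\suc(\Dec,Z_\varphi)\ge T^{-a}$.
We show that easy formulas have short certificates.
The encoder may have no short description, so the certificate lists its codewords only for a fixed sample of messages.

\begin{lemma}\label{lem:certificate}
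Assume (A1) and (A2).
For every $a$ and all large $\lambda$, some nondeterministic circuit of size $T^{O(a)}$ accepts every $a$-easy formula and rejects every satisfiable formula of length at most $\lambda$.
\end{lemma}
\begin{proof}
Let $B=\lceil T^a\rceil$.
Choose $x_1,\dots,x_t,y_1,\dots,y_t\in\bin^B$ uniformly and independently.
Once $k$ and $m$ are given, we use the $k$-bit prefixes of the $x_i$ and the $m$-bit prefixes of the $y_j$.
For each tuple $(\varphi,n,m,k,\Dec)$ within the size bounds above, define
\[
P(x,c)=\Pr_{z\sim Z_\varphi}[\Dec(c+z)=x],\qquad
\widehat P(x,c)=\frac1t\bigl|\{j:\Dec(c+f_\varphi(y_j))=x\}\bigr|.
\]
There are $2^{O(B^2)}$ choices of $(\varphi,n,m,k,\Dec,x,c)$.
By Hoeffding's inequality and a union bound, for some $t=O(B^4)$ we can fix the samples so that, for all these choices,
\[
|\widehat P(x,c)-P(x,c)|\le\frac1{8B},\qquad
\Bigl|\frac1t\sum_i\max_{c'}P(x_i,c')-\suc(\Dec,Z_\varphi)\Bigr|\le\frac1{8B}.
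\]
It follows that
\begin{equation}\label{eq:estimate}
\Bigl|\max_{c_1,\dots,c_t}\frac1t\sum_i\widehat P(x_i,c_i)-\suc(\Dec,Z_\varphi)\Bigr|\le\frac1{4B}.
\end{equation}

The circuit has the samples and the group description hard-wired.
On input $\varphi$, it guesses $n,m,k,\Dec$ within the bounds and strings $c_1,\dots,c_t$.
It accepts if $\frac1t\sum_i\widehat P(x_i,c_i)\ge1/(2B)$.
Its size is $\poly(B)$.
By~\eqref{eq:estimate}, it accepts every $a$-easy formula.
If $\varphi$ is satisfiable, Lemma~\ref{lem:sat} with exponent $a+1$ gives $\suc(\Dec,Z_\varphi)<1/(4B)$ for every guess.
By~\eqref{eq:estimate} again, the circuit rejects.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:plain}
Assume (A1)--(A3) with security $T$ and set $\Lambda$.
There are a polynomial $\ell$, an advice string of length at most $\ell(\lambda)$ for each large $\lambda$, and injective functions $f_{\lambda,n,m}:\bin^m\to\bin^n$ for $\ell(\lambda)\le m\le n\le2^\lambda$, with the following properties.
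\begin{enumerate}
\item Given $\lambda,n,m$ and the advice, one can evaluate $f_{\lambda,n,m}$ and decide membership in its image in deterministic time $\poly(n)$.
\item For every constant $a$ and all large $\lambda\in\Lambda$, if $\ell(\lambda)\le m,k\le n\le T^a$, then every circuit $\Dec:\bin^n\to\bin^k$ of size at most $T^a$ satisfies
\[
\suc(\Dec,f_{\lambda,n,m}(U_m))<T^{-a}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $a$.
If every unsatisfiable formula of length at most $\lambda$ were $a$-easy, the circuit of Lemma~\ref{lem:certificate} would accept exactly the unsatisfiable formulas.
By (A3), this is impossible for all large $\lambda\in\Lambda$.

Let $a(\lambda)$ be the largest $a\in\{1,\dots,\lambda\}$ for which some unsatisfiable formula of length at most $\lambda$ is not $a$-easy, and let $\varphi_\lambda$ be such a formula.
If there is no such $a$, let $\varphi_\lambda$ be any unsatisfiable formula of length at most $\lambda$.
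We have shown that $a(\lambda)\to\infty$ along $\Lambda$.

Let $f_{\lambda,n,m}=f_{\varphi_\lambda}$, and let the advice be $\varphi_\lambda$ and the group description.
The first property is Lemma~\ref{lem:unsat}.
The second holds because $\varphi_\lambda$ is not $a$-easy for any $a\le a(\lambda)$.
\end{proof}

\begin{corollary}\label{cor:plain}
Assume (A1) and (A2) with polynomial security, and $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.
Let $\epsilon\in(0,1)$ and $n^\epsilon\le m(n)\le n$.
There are flat distributions $Z_n$ over $\bin^n$ of entropy $m(n)$ and an infinite set $I\subseteq\N$ such that:
\begin{enumerate}
\item $Z_n$ has an exact sampler and an exact membership test that run in polynomial time with $O(n^\epsilon)$ bits of advice;
\item every family of polynomial-size decoders with $k\ge n^\epsilon$ has $\suc(\Dec_n,Z_n)=n^{-\omega(1)}$ for $n\in I$.
\end{enumerate}
If (A1)--(A3) hold with $T=2^{\lambda^\delta}$ for some $\delta\in(0,1)$, then $n^\epsilon$ can be replaced throughout by $(\log n)^b$ for some constant $b$.
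In either case, if (A3) holds with $\Lambda=\N$, then we can take $I=\N$.
\end{corollary}
\begin{proof}
Choose $e\ge1$ with $\ell(\lambda)\le\lambda^e$ for $\lambda\ge2$.
Apply Theorem~\ref{thm:plain} with $\lambda(n)=\lfloor n^{\epsilon/e}\rfloor$ in the polynomial case, and with $\lambda(n)=\lceil(\log n)^{1/\delta}\rceil$ in the subexponential case.
In both cases, $T(\lambda(n))=n^{\Theta(1)}$ and $n\le2^{\lambda(n)}$ for large $n$.
The function $\lambda(n)$ takes every large integer value, so $I=\{n:\lambda(n)\in\Lambda\}$ is infinite.
\end{proof}

\subsection{Removing the Advice}

To make the algorithms uniform, we need to generate the formulas efficiently.
A \emph{refutation system} is a polynomial-time relation between formulas and strings, called refutations, under which exactly the unsatisfiable formulas have refutations.
It is \emph{optimal} if, for every other system, its shortest refutations are at most polynomially longer than those of that system.
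We use the following result of Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{KP89}; see also~\cite{Kra14}.
If no optimal system exists, then for every refutation system there are unsatisfiable formulas $\psi_i$, computable from $1^i$ in polynomial time, whose shortest refutations are not bounded by any polynomial in $i$.

\begin{theorem}\label{thm:uniform}
Assume (A1) and (A2) with $T=\lambda^{\lceil\log\lambda\rceil}$, where the group description is computable from $1^\lambda$ in polynomial time.
Assume also that $\mathsf{prBPP}=\mathsf{prP}$ and that no optimal refutation system exists.
Let $\epsilon\in(0,1)$, and let $m(n)\in[n^\epsilon,n]$ be computable in time $\poly(n)$.
Then there are flat distributions $Z_n$ over $\bin^n$ of entropy $m(n)$, with a uniform polynomial-time sampler and membership test, such that the following holds.
For every family of polynomial-size circuits $(\Enc_n,\Dec_n)$ with $k\ge n^\epsilon$ and every constant $a$, there are infinitely many $n$ with
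\[
\Pr_{x\sim U_k,\,z\sim Z_n}[\Dec_n(\Enc_n(x)+z)=x]<n^{-a}.
\]
\end{theorem}
\begin{proof}
Since $\mathsf{prBPP}=\mathsf{prP}$, a deterministic polynomial-time algorithm, given a circuit and $1^B$, estimates the acceptance probability of the circuit to within $1/(4B)$.
For a large constant $\lambda_0$, define a refutation of $\varphi$ to be either its all-zero truth table or a tuple $(1^B,\lambda,n,m,k,\Enc,\Dec)$ such that:
\begin{itemize}
\item $\lambda\ge\max\{\lambda_0,|\varphi|\}$ and $\ell(\lambda)\le m,k\le n\le B\le T(\lambda)$;
\item $(\Enc,\Dec)$ is a code with parameters $k,n$, given by circuits of size at most $B$;
\item the estimate of its success probability on $Z_\varphi$ is at least $1/(2B)$.
\end{itemize}
These conditions can be checked in polynomial time.
If $\varphi$ is satisfiable, Lemma~\ref{lem:sat} with $a=2$ bounds the success probability by $T^{-2}<1/(4B)$, so the last condition fails.
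Hence this is a refutation system.
Let $\psi_i$ be its hard formulas.

Choose positive integers $b,b'$ with $|\psi_i|\le i^b$ and $\ell(i^b)\le i^{\epsilon b'}$ for all $i\ge2$.
For large $n$, put $i=\lfloor n^{1/b'}\rfloor$, and let $Z_n=Z_{\psi_i}$ with parameters $\lambda=i^b$, $n$, and $m(n)$.
By Lemma~\ref{lem:unsat}, it is flat and has a uniform sampler and membership test.

Suppose that a polynomial-size family of codes succeeds with probability at least $n^{-a}$ for all large $n$.
Take $n=i^{b'}$, and let $B$ be a fixed polynomial in $n$ that exceeds $n$, $n^a$, and the circuit sizes.
For large $i$, we have $B\le T(i^b)$, and the estimate is at least $3/(4B)$.
Then $\psi_i$ has a refutation of length $\poly(i)$ for all large $i$, a contradiction.
\end{proof}

\section{Errors with an Inversion Oracle}\label{sec:oracle}

This section uses no assumptions.
Write $N=2^n$, $M=2^m$, and $K=2^k$, and let $f:\bin^m\to\bin^n$ be a uniformly random injection.
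A decoder may ask for $f(y)$ and for $f^{-1}(z)$, where $f^{-1}(z)=\bot$ if $z$ is outside the image.
In particular, it can test membership.
Fix a set $\mathcal{D}$ of at most $2^S$ deterministic decoders, independent of $f$.
Each has its own message length $k\le n$ and makes at most $q$ queries, whatever answers it receives, where $q\ge1$.

The idea is to hide the values of $f$ on a random set $Y$ of density $1/(2q)$.
Given the rest of $f$, these values are almost independent uniform strings, and no code corrects uniform errors.
On the other hand, a successful run on an error $f(y)$ with $y\in Y$ has a good chance of touching no other hidden value.

Assume that $m\le n-1$.
Let $Y\subseteq\bin^m$ contain each point independently with probability $\theta=1/(2q)$, independently of $f$.
Let $f_0$ be the restriction of $f$ to the complement of $Y$.
The \emph{punctured run} of a decoder answers its queries as follows.
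A query for $f(y)$ is answered by $f_0(y)$ if $y\notin Y$; if $y\in Y$, the run \emph{stops at $y$} without output.
A query for $f^{-1}(z)$ is answered by $f_0^{-1}(z)$, or by $\bot$ if $z$ is outside the image of $f_0$.

A \emph{test} is a family $E=(E_y)_{y\in Y}$ of subsets of $\bin^n$.
Put
\[
\hit(E)=|\{y\in Y:f(y)\in E_y\}|,\qquad \wt(E)=\sum_{y\in Y}|E_y|/N.
\]
For each decoder in $\mathcal{D}$, each $c\in\bin^n$, and each message $x$, define tests $A(c,x)$ and $B(c)$ by
\begin{align*}
A(c,x)_y&=\{z:\text{the punctured run on $c+z$ outputs $x$}\},\\
B(c)_y&=\{z:\text{the punctured run on $c+z$ asks for $f^{-1}(z)$ or stops at $y$}\}.
\end{align*}
There are at most $2^{S+2n+1}$ such tests, and they are determined by $(Y,f_0)$.
Let $\Delta$ be the maximum of $\hit(E)-3\wt(E)$ over all of them.

\begin{lemma}\label{lem:moment}
With probability at least $1-2^{-n}$ over $f$, we have $\Exp_Y[\Delta]\le S+3n+1$.
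\end{lemma}
\begin{proof}
Condition on $(Y,f_0)$, and reveal the values $f(y)$, $y\in Y$, one at a time.
Given the earlier values, each is uniform on a set of at least $N-M\ge N/2$ strings.
Hence each of our tests satisfies
\[
\Exp\bigl[2^{\hit(E)}\mid Y,f_0\bigr]\le\prod_{y\in Y}\bigl(1+2|E_y|/N\bigr)\le \exp(2\wt(E))\le2^{3\wt(E)}.
\]
Summing over the tests gives $\Exp_{f,Y}[2^\Delta]\le2^{S+2n+1}$.
By Markov's inequality, $\Exp_Y[2^\Delta]\le2^{S+3n+1}$ with probability at least $1-2^{-n}$ over $f$.
The claim follows from Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:count}
For every $f$ and every $\Dec\in\mathcal{D}$, if $\Exp_Y[\Delta]\le t$ and $t\ge0$, then
\[
\suc(\Dec,f(U_m))\le\frac{6(q+1)}K+\frac{4q(2t+3)}M.
\]
\end{lemma}
\begin{proof}
For each $x$, let $c_x$ attain the maximum in the definition of $\suc$.
Let $C$ be the set of these codewords, which need not be distinct.
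Call $(x,y)$ \emph{successful} if the true run on $c_x+f(y)$ outputs $x$.
There are $KM\cdot\suc(\Dec,f(U_m))$ successful pairs.

A run \emph{touches} $y'$ if it asks for $f(y')$ or for $f^{-1}(f(y'))$.
A successful pair $(x,y)$ \emph{survives} if $y\in Y$ and its true run touches no point of $Y\setminus\{y\}$.
Each successful pair survives with probability at least $\theta(1-q\theta)=\theta/2$.

For a surviving pair, the true and punctured runs agree until $y$ is touched.
If $y$ is never touched, then $f(y)\in A(c_x,x)_y$.
Otherwise, $f(y)\in B(c_x)_y$.
Moreover, $(c_x,y)$ determines a successful pair, since $x$ is the output of the true run.
So the number of surviving pairs is at most
\begin{equation}\label{eq:survive}
\sum_x\hit(A(c_x,x))+\sum_{c\in C}\hit(B(c)).
\end{equation}

To bound the weights, substitute $w=c+z$ and consider the punctured run on a uniform word $w$.
It has at most one output, so
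\[
\sum_x\wt(A(c_x,x))=|Y|\sum_x\Pr_w[\text{it outputs }x]\le|Y|.
\]
It makes at most $q$ queries and stops at no more than one point, so
\[
\sum_{c\in C}\wt(B(c))\le|Y|\sum_{c\in C}\Pr_w[\text{it asks for }f^{-1}(w+c)]+|C|\sum_{y\in Y}\Pr_w[\text{it stops at }y]\le q|Y|+K.
\]
Thus~\eqref{eq:survive} is at most $3(q+1)|Y|+3K+(K+|C|)\Delta$.
The set $C$ does not depend on $Y$, and $|C|\le K$.
Taking expectations over $Y$ gives
\[
\frac\theta2\,KM\cdot\suc(\Dec,f(U_m))\le3(q+1)\theta M+K(2t+3).
\]
Substituting $\theta=1/(2q)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $m\le n$, and let $\mathcal{D}$ be a set of at most $2^S$ decoders, each making at most $q$ queries to $f$ and $f^{-1}$, where $q\ge1$.
With probability at least $1-2^{-n}$ over a random injection $f:\bin^m\to\bin^n$, every $\Dec\in\mathcal{D}$, with message length $k\le n$, satisfies
\[
\suc(\Dec,f(U_m))\le\frac{6(q+1)}{2^k}+\frac{8q(S+3n+3)}{2^m}.
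\]
\end{theorem}
\begin{proof}
For $m<n$, combine Lemmas~\ref{lem:moment} and~\ref{lem:count}.
For $m=n$, use Lemma~\ref{lem:entropy}.
\end{proof}

\begin{corollary}\label{cor:oracle}
For all $m\le n$ with $n\ge2$, there is an injection $f:\bin^m\to\bin^n$ such that, for all $k\le n$ and $s\ge n$, every decoder circuit with $s$ gates, including gates for $f$ and $f^{-1}$, satisfies
\[
\suc(\Dec,f(U_m))=O\Bigl(\frac s{2^k}+\frac{ns^2\log s}{2^m}\Bigr).
\]
In particular, for every $m=m(n)=\omega(\log n)$, there is an oracle relative to which a flat distribution of entropy $m$ is samplable, has a membership test, and is efficiently compressible to $m$ bits, while every polynomial-size decoder with $k=\omega(\log n)$ has negligible success probability.
\end{corollary}
\begin{proof}
There are $2^{O(ns\log s)}$ circuits with at most $s$ gates, and each makes at most $s$ queries.
Apply Theorem~\ref{thm:oracle} for each power of two $s\in[n,2^n]$.
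The total failure probability is at most $n2^{-n}<1$.
Other sizes up to $2^n$ can be rounded up, and for $s>2^n$ the bound is trivial.
For the last statement, let the oracle contain $f$ and $f^{-1}$ for one such $f$ at each length $n$.
It may be chosen by taking the functions independently at random.
The bound at length $n$ then holds with probability at least $1-n2^{-n}$ for every fixing of the other lengths, since queries to them can be absorbed into the decoders and do not change the circuit count.\footnote{We count a query with more than $n$ input bits as one gate per $n$ bits.}
By the Borel--Cantelli lemma, some choice works for all large $n$.
\end{proof}

\section{Positive Results}\label{sec:positive}

\subsection{Short Messages}

\begin{proposition}\label{prop:short}
Let $Z$ be flat with entropy $m$, and let $k+2m\le n$ and $1\le q\le2^k$.
There is a decoder of size $O(nq)$ that makes $q$ membership queries and has $\suc(\Dec,Z)\ge q/2^k$.
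\end{proposition}
\begin{proof}
Choose $2^k$ codewords greedily so that their translates of $\Supp(Z)$ are disjoint.
This is possible because each codeword excludes at most $2^{2m}$ strings.
The decoder stores $q$ codewords with their messages.
On input $w$, it looks for a stored codeword $c$ with $w+c\in\Supp(Z)$.
\end{proof}

In this range, the first term of Theorem~\ref{thm:oracle} is thus tight up to a constant factor.
Taking $q=2^k$ shows that the condition $k=\omega(\log n)$ in Corollary~\ref{cor:oracle} cannot be relaxed.
Neither can the condition $m=\omega(\log n)$, by~\cite[Proposition~3]{Yas15}.
The proposition also shows why~\eqref{eq:old} needs a lower bound on $k$.
The values $k=1$, $m=\lfloor n/3\rfloor$, and $s=n^2$ satisfy~\eqref{eq:old} for large $n$, but admit a zero-error code of size $O(n)$.

\subsection{A Code That Can Be Simulated}

One might hope to avoid (A3) by a reduction that queries a successful code in order to break a cryptographic primitive.
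The following observation, an instance of the simulatable attacks of Wichs~\cite{Wic13}, is an obstacle.

\begin{proposition}\label{prop:simulate}
Let $Z$ be flat with entropy $m$, and let $\eta=2^{k+m-n}$.
There is a random code with expected success probability at least $1-\eta$ on $Z$ such that any $q$ adaptive queries to its encoder and decoder can be simulated, within statistical distance $q\eta$, in time $\poly(n,q)$ with at most $q^2$ membership queries.
\end{proposition}
\begin{proof}
Let $\Enc$ be a uniformly random function.
Let $\Dec(w)$ be the first $x$ with $w+\Enc(x)\in\Supp(Z)$, or $0^k$ if there is none.
A union bound over the incorrect messages gives the success probability.

The simulator samples values of $\Enc$ as they are requested.
It answers a decoder query by applying the same rule to the messages requested so far.
In the simulation, the remaining values of $\Enc$ are uniform and independent of the view.
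For each decoder query $w$, one of them lies in $w+\Supp(Z)$ with probability at most $\eta$.
Unless this happens, the real and simulated answers agree.
\end{proof}

When $n-k-m=\omega(\log n)$, polynomially many queries to this code therefore give nothing that the membership test does not give already.
Lemma~\ref{lem:certificate} avoids the obstacle because it uses the circuit of the decoder as a certificate.

\section{Conclusions}

Under (A1)--(A3), flatness, low entropy, an exact sampler, and an exact membership test do not together make additive errors efficiently correctable.
Relative to an oracle, the same holds unconditionally, even when the sampler can be inverted.
Two questions remain open.

\paragraph{Weaker assumptions.}
Our construction uses pairings to make the distribution exactly flat, and FHE to keep the proof short.
It would be interesting to obtain Theorem~\ref{thm:plain} from an arbitrary non-interactive witness-indistinguishable proof system, one-way functions, and (A3).

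\paragraph{Invertible samplers without oracles.}
Section~\ref{sec:membership} relies on keeping the seed hidden from a party who sees the error.
We do not know whether standard assumptions give uncorrectable errors whose sampler can be efficiently inverted, as in Corollary~\ref{cor:oracle}.

\begin{thebibliography}{99}\small

\bibitem{BBS04} D.~Boneh, X.~Boyen, and H.~Shacham. Short group signatures. In \emph{CRYPTO}, 2004.

\bibitem{DTT10} A.~De, L.~Trevisan, and M.~Tulsiani. Time space tradeoffs for attacks against one-way functions and PRGs. In \emph{CRYPTO}, 2010.

\bibitem{FLS99} U.~Feige, D.~Lapidot, and A.~Shamir. Multiple noninteractive zero knowledge proofs under general assumptions. \emph{SIAM J. Comput.}, 29(1), 1999.

\bibitem{GGKT05} R.~Gennaro, Y.~Gertner, J.~Katz, and L.~Trevisan. Bounds on the efficiency of generic cryptographic constructions. \emph{SIAM J. Comput.}, 35(1), 2005.

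\bibitem{GGIPSS15} C.~Gentry, J.~Groth, Y.~Ishai, C.~Peikert, A.~Sahai, and A.~Smith. Using fully homomorphic hybrid encryption to minimize non-interactive zero-knowledge proofs. \emph{J. Cryptology}, 28(4), 2015.

\bibitem{GSW13} C.~Gentry, A.~Sahai, and B.~Waters. Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based. In \emph{CRYPTO}, 2013.

\bibitem{GGM86} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{J. ACM}, 33(4), 1986.

\bibitem{GOS12} J.~Groth, R.~Ostrovsky, and A.~Sahai. New techniques for noninteractive zero-knowledge. \emph{J. ACM}, 59(3), 2012.

\bibitem{GS16} V.~Guruswami and A.~Smith. Optimal rate code constructions for computationally simple channels. \emph{J. ACM}, 63(4), 2016.

\bibitem{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28(4), 1999.

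\bibitem{HLR07} C.-Y. Hsiao, C.-J. Lu, and L.~Reyzin. Conditional computational entropy, or toward separating pseudoentropy from compressibility. In \emph{EUROCRYPT}, 2007.

\bibitem{Ila25} R.~Ilango. G\"odel in cryptography: Effectively zero-knowledge proofs for NP with no interaction, no setup, and perfect soundness. ECCC TR25-095, 2025.

\bibitem{Kra14} J.~Kraj\'{\i}\v{c}ek. On the computational complexity of finding hard tautologies. arXiv:1212.1789.

\bibitem{KP89} J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak. Propositional proof systems, the consistency of first order theories and the complexity of computations. \emph{J. Symbolic Logic}, 54(3), 1989.

\bibitem{KZ20} B.~Kuykendall and M.~Zhandry. Towards non-interactive witness hiding. In \emph{TCC}, 2020.

\bibitem{Lip94} R.~J. Lipton. A new approach to information theory. In \emph{STACS}, 1994.

\bibitem{Wee04} H.~Wee. On pseudoentropy versus compressibility. In \emph{CCC}, 2004.

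\bibitem{Wic13} D.~Wichs. Barriers in cryptography with weak, correlated and leaky sources. In \emph{ITCS}, 2013.

\bibitem{Yap83} C.-K. Yap. Some consequences of non-uniform conditions on uniform classes. \emph{Theoret. Comput. Sci.}, 26, 1983.

\bibitem{Yas15} K.~Yasunaga. Error correction by structural simplicity: Correcting samplable additive errors. arXiv:1506.03171.

\end{thebibliography}

\end{document}
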